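# ON THE ITERATED-LOGARITHMIC COST OF AMBIGUOUS LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning on countable spaces when each example shows at most $\ell$ labels, one of them correct, and each prediction may list $L$ labels. For fixed $2\le\ell\le L$ and fixed high confidence, the worst-case sample complexity at deletion dimension $D$ and error $\epsilon$ is known to lie between the orders $D\epsilon^{-\ell}$ and $D\epsilon^{-\ell}\log^2(D/\epsilon)$.

We show that neither order is correct uniformly in $D$ and $\epsilon$. Let $\lambda$ be the $(L-\ell+2)$-fold iterated logarithm of $1/\epsilon$. For small $\epsilon$ and $D\ge\lambda^{\ell-1}$, we construct classes with only $L+1$ labels that require $\Omega(D\epsilon^{-\ell}\lambda^{1/\ell})$ examples. When $L=\ell$, they require $\Omega(D\epsilon^{-\ell}\log\log(1/\epsilon))$ examples. Conversely, $O(D\epsilon^{-\ell}\lambda^2)$ examples suffice for every $D\ge1$. In this range, the optimal overhead is therefore $\lambda^{\Theta(1)}$: each extra predicted label applies exactly one more logarithm to it.

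## 1 INTRODUCTION

Are the logarithms in the sample complexity of ambiguous supervision necessary? With exact labels they can be removed, for binary, multiclass and list prediction alike. Anonymous (2026) studies examples that reveal only a bag of at most $\ell$ labels containing the target label. For lists of fixed width $L\ge\ell$, that work proves a lower bound of order $D\epsilon^{-\ell}$, where $D$ is the reference-deletion dimension. Its upper bound is larger by $\log^2(eD/\epsilon)$.

Changing one fixed width to another affects only the constants in those bounds. It is thus natural to expect the rate $D\epsilon^{-\ell}$ at every fixed width. We show that this rate fails at all of them, and that no two fixed widths have the same rate.

### 1.1 Main results

Fix $2\le\ell\le L$, and put

$$r=L-\ell+2,\qquad \lambda=\lambda(\epsilon)=\underbrace{\log\cdots\log}_{r}\frac1\epsilon,\qquad \nu=\begin{cases}1,&L=\ell,\\ \ell,&L>\ell.\end{cases}$$

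Let $m^*$ be the worst-case sample complexity over classes of deletion dimension at most $D$, for bags that always contain the target label. For sufficiently small $\epsilon,\delta$ and $D\ge\lambda^{\ell-1}$, Theorems 3.1 and 5.1 give

$$c\left[\frac{D\lambda^{1/\nu}}{\epsilon^\ell}+\frac{\log(1/\delta)}{\epsilon}\right]\le m^*(D,\epsilon,\delta)\le C\left[\frac{D\lambda^{2}}{\epsilon^\ell}+\frac{\log(1/\delta)}{\epsilon}\right].\tag{1}$$

The constants depend only on $\ell$ and $L$. For bags of size two, for example, the overhead is a power of $\log\log(1/\epsilon)$ with two predicted labels and a power of $\log\log\log(1/\epsilon)$ with three.

The upper bound needs no restriction on $D$. Whenever $D$ and $1/\epsilon$ both tend to infinity, the lower bound exceeds $D\epsilon^{-\ell}$ by an unbounded factor. We determine the number of logarithms exactly. We do not determine the power of $\lambda$, or whether an unbounded overhead is needed when $D$ stays constant. The learner is not claimed to be efficient.

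### 1.2 Related work

The model, the dimension and the previous best bounds are due to Anonymous (2026). Our construction borrows two devices from that paper: hypotheses with a single nonzero label, and supports defined by polynomial evaluations. Its hypotheses may use arbitrary subsets of their supports. Ours use constrained subsets, over fields whose sizes form an exponential tower. The use of many nearly disjoint blocks goes back to the $\epsilon$-net lower bound of János Komlós, János Pach and Gerhard Woeginger (Komlós et al., 1992).

Steve Hanneke (Hanneke, 2016) obtained the logarithm-free rate for binary labels, and Chirag Pabbaraju (Pabbaraju, 2026) obtained it for multiclass and list learning. Steve Hanneke, Farnam Mansouri, Alireza Pour, Amirreza Shaeiri and Kun Wang (Hanneke et al., 2026) study a different model, in which up to $\ell$ answers are correct and one is shown. They also find the exponent $\ell$, with a squared logarithm between their bounds.

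**Methods.** Our upper proof uses random references as in Anonymous (2026), and counts shattered sets as in Alon et al. (2022). Its partial descriptions resemble hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015). Lemma A.1 is in the spirit of a shattering lemma of Kerr & Li (2007). The last step measures information about a random half-sample, following Steinke & Zakynthinou (2020).

Section 2 fixes the model. Sections 3 and 4 state the upper bound and reduce it to a proposition proved in Appendix A. Section 5 contains the lower bound and can be read independently of them.

## 2 THE MODEL AND KNOWN INGREDIENTS

Let $X,Y$ be countable and $H\subseteq Y^X$. A law on pairs $(x,B)$ is *clean* for $h\in H$ if $h(x)\in B$ and $|B|\le\ell$ almost surely. From iid pairs, a possibly randomized learner returns a function $M$ with $|M(x)|\le L$. Its risk is $R_h(M)=\Pr\{h(x)\notin M(x)\}$. Let $m_H(\epsilon,\delta)$ be the least sample size at which some learner has $\Pr\{R_h(M)>\epsilon\}\le\delta$ for all targets and clean laws.

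Given references $F=(f_1,\dots,f_{\ell-1})\in H^{\ell-1}$, let $h_F(x)=h(x)$ if $f_1(x),\dots,f_{\ell-1}(x),h(x)$ are distinct, and leave $h_F(x)$ undefined otherwise. A *deleted witness* on a finite set $W$ is a finite nonempty family of fully defined traces $h_F|_W$, for one $F$, in which each trace has, for each coordinate, a neighbour differing only there. The *deletion dimension* $\Delta_\ell(H)$ is the supremum of $|W|$ over deleted witnesses. Set

$$m^*(D,\epsilon,\delta)=\sup\{m_H(\epsilon,\delta):\Delta_\ell(H)\le D\}.$$

Logarithms are natural. All constants, including implied ones, depend only on $\ell,L$. We always take $\epsilon$ small enough that $\lambda\ge1$.

**Fact 2.1** (Exact labels). *If $\Delta_\ell(H)\le s$, there is a symmetric width-$\ell$ rule making at most $s$ leave-one-out errors on every realizable, exactly labeled sample. A partial binary class of VC dimension at most $s$ has such a rule of width one.*

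The first assertion combines Anonymous (2026, Lemma A.1) with the one-inclusion bound of Pabbaraju (2026). The second is from Haussler et al. (1994) and Alon et al. (2022). Suppose such a rule is trained on a subset containing each sample position independently with probability $\sigma$. Whether it errs at $i$ when trained without $i$ is independent of whether $i$ is selected. Hence

$$\mathbb E[\text{number of errors at unselected positions}]\le s/\sigma.\tag{2}$$

A *fractional prediction* is a vector $p\in[0,1]^Y$ of total mass at most $L$. Its loss at $y$ is $1-p_y$.

**Fact 2.2** (Anonymous, 2026, proof of (45), following Aden-Ali et al., 2023). *Let $n$ be even. Suppose a symmetric fractional rule has average leave-one-out loss at most $\alpha$ on every clean sample of size in $(n/2,n]$. Average its predictors over the prefixes of lengths $n/2,\dots,n-1$ of a clean iid sample. With probability at least $1-\delta$, this average has fractional risk at most $2\alpha+22\log(2/\delta)/n$.*

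**Fact 2.3** (Anonymous, 2026, Theorem 5.1). *For $D\ge1$, $\epsilon\le1/(102400L^2)$ and $\delta\le1/100$, we have $m^*=\Omega(D\epsilon^{-\ell}+\epsilon^{-1}\log(1/\delta))$.*

## 3 LEARNING WITH FIXED OUTPUT WIDTH

**Theorem 3.1** (Iterated-logarithmic upper bound). *Fix $2\le\ell\le L$. There are $c,C>0$ such that, for all integers $D\ge1$, all $0<\epsilon\le c$ and all $0<\delta<1$,*

$$m^*(D,\epsilon,\delta)\le C\left[\frac{D\lambda^2}{\epsilon^\ell}+\frac{\log(2/\delta)}{\epsilon}\right].$$

Fix $n$ indexed inputs and a class with $\Delta_\ell(H)\le D$. Repeated inputs are allowed, since a witness cannot use two copies of one input. A *state* consists of a trace $(h_1,\dots,h_n)$ of $H$ and bags $B_i\ni h_i$ of size at most $\ell$. A *prior* is a finitely supported law on states.

For $i\notin S$, let $\tau_i(S)$ be the posterior probability, given the bags $B_S$, that $h_i$ is outside its $L$ most probable values. Write $-i$ for $[n]\setminus\{i\}$.

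**Proposition 3.2** (Most posterior tails are small). *There is a constant $K_0\ge1$ such that, for sufficiently small $\epsilon$ and $n\ge K_0\lambda^2D\epsilon^{-\ell}$, every prior satisfies*

$$\frac1n\sum_{i=1}^n\Pr\{\tau_i(-i)>\epsilon\}\le\frac1{64}.$$

### 3.1 The source of each logarithm

If the proposition fails, the labels split into $L+1$ groups that often remain plausible together. One group has constant posterior mass, and the others have mass at least of order $\epsilon$. For each of these others, we seek a short description of where the target uses it, leaving only a few positions undetermined.

The deletion condition prevents two groups from both being hard to describe at the same positions. After discarding one group, we can therefore reduce the undetermined density of all the rest from $\epsilon\,\mathrm{poly}(w)$ to $\epsilon\,\mathrm{polylog}(w)$. We can afford $L-\ell$ such discards.

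Then $\ell+1$ groups remain, and every bag misses one of them. An argument based on the missing group supplies the last two logarithms.

## 4 PROOF OF THE UPPER BOUND

*Proof of Theorem 3.1.* Let $f(n)$ be the supremum of $\sum_i\mathbb E\tau_i(-i)$ over input tuples and priors. The tail mass is concave in the posterior, so observing more bags cannot increase its expectation. Averaging over subsets of positions shows that $f(n)/n$ is nonincreasing.

**From most positions to all positions.** Put $\kappa=K_0\lambda(\epsilon)^2D$ and $g(n)=\kappa^{1/\ell}n^{1-1/\ell}$. We prove by induction that $f(n)\le Cg(n)$ for $n\le\kappa\epsilon^{-\ell}$. For $n\le C^\ell\kappa$, this follows from $f(n)\le n$.

For larger $n$, choose a uniform set $S$ of $\lfloor n/2\rfloor$ positions. Put

$$\epsilon'=\left(\frac{\kappa}{|S|+1}\right)^{1/\ell}\ge\epsilon,\qquad G=\{i\notin S:\tau_i(S)>\epsilon'\}.$$

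If $C$ is large, $\epsilon'$ is small enough for Proposition 3.2. Since $\lambda(\epsilon')\le\lambda(\epsilon)$, the proposition applies to every set of $|S|+1$ positions. It gives $\mathbb E|G|\le n/64$.

Condition on $S,B_S$. Positions outside $S\cup G$ contribute at most $\epsilon'$ each to the expected sum of the $\tau_i(-i)$. Positions in $G$ contribute at most $f(|G|)$ together, by restricting the conditional prior to $G$. Each position avoids $S$ with probability at least $1/2$. Induction and concavity of $g$ therefore give

$$f(n)\le2\epsilon'n+2Cg(n/64)\le(4+C/4)g(n)\le Cg(n)$$

for $C\ge6$. Consequently $f(n)=O(\epsilon n)$ for every $n\ge\lfloor\kappa\epsilon^{-\ell}\rfloor$.

**The learner.** Fix an input tuple. For any finite set of states, minimax supplies fractional predictions $p_i(B_{-i})$ with total loss at most $f(n)$ on each state. The set of all such rules is compact in the product topology, and each state's loss is continuous. One rule therefore works for all states.

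Given training pairs and a query, order their inputs uniformly at random, apply the rule for that tuple, and average over the orders. This rule is symmetric and has average leave-one-out loss at most $f(n)/n$.

By Fact 2.2, $O(\kappa\epsilon^{-\ell}+\epsilon^{-1}\log(2/\delta))$ examples give fractional risk $O(\epsilon)$ with probability at least $1-\delta$. Return the $L$ heaviest labels. An omitted label has weight at most $L/(L+1)$, so rounding multiplies the risk by at most $L+1$. Rescaling $\epsilon$ by a constant finishes the proof. □

## 5 THE COST THAT CANNOT BE REMOVED

**Theorem 5.1** (Iterated-logarithmic lower bound). *Fix $2\le\ell\le L$. There is $c>0$ such that, for all integers $D\ge1$ and all $0<\epsilon,\delta\le c$,*

$$m^*(D,\epsilon,\delta)\ge c\left[\frac{D}{\epsilon^\ell}\min\{D^{1/(\ell-1)},\lambda^{1/\nu}\}+\frac{\log(1/\delta)}{\epsilon}\right].$$

*For $D\ge1/c$, the first term is forced by one countable class with $L+1$ labels, independent of $\epsilon$ and $\delta$.*

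### 5.1 Intersections larger than the dimension

Consider $\ell=L=2$, with hypotheses $1\cdot\mathbf 1_A$ and $2\cdot\mathbf 1_{A'}$. Independent supports of density $\epsilon$ among $N$ inputs meet in about $\epsilon^2N$ points. If such intersections are shattered, the deletion condition limits $N$ to order $D/\epsilon^2$.

We arrange for each intersection to lie in a $J\times J$ array. On this array, label 1 shatters at most two points per row, and label 2 shatters only part of one row or a pair of points. The dimension is then $O(J)$, although the array has $J^2$ points.

To achieve this, the location of the rows must encode the pattern that label 2 uses within a row. Label 2 therefore needs an exponentially larger field than label 1. Each further uncertain label costs another exponential.

### 5.2 The class

Let $J\ge L$ be a power of two. For $a\in[L]$, let $E_a$ be a power of $J$. We set $E_a=J$ for $a>r$ and specify the others in (3). Let $E_{L+1}\ge L$ be a power of two. Choose distinct $t_1,\dots,t_L\in\mathbb F_J$, and use the same names for $L$ distinct elements of $\mathbb F_{E_{L+1}}$.

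Let $V_a$ be the space of polynomials of degree less than $\ell$ over $\mathbb F_{E_a}$. For an integer $N_0\ge1$, put

$$X=V_1\times\cdots\times V_{L+1}\times[N_0],\qquad \gamma=\frac{J}{E_1\cdots E_{L+1}},\qquad N=|X|=\frac{N_0J^\ell}{\gamma^\ell}.$$

Write $x=(x_{<a},x_a,x_{>a})$, with the last coordinate included in $x_{>a}$. For $a\in[L]$, an *$a$-fibre* is obtained by prescribing $x_b(t_a)$ for every $b\in[L+1]\setminus\{a\}$. The $a$-fibres partition $X$, and each has density $\gamma E_a/J$.

For $a>r$, let $\mathcal A_a$ consist of the $a$-fibres and the empty set. The families for $a\le r$ are defined as follows.

**Lines and blocks.** For $T\subseteq[L]\setminus\{a\}$ of size $\ell-1$, let $e_T(t)=\prod_{b\in T}(t-t_b)$. A *line* of $V_a$ is a set $u+\mathbb F_{E_a}e_T$. Let $K_a$ be the $\mathbb F_J$-span of these polynomials $e_T$. Then $J\le|K_a|\le J^\nu$, since there is only one $T$ when $L=\ell$.

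A *scale* is a subspace $vK_a$ with $v\in\mathbb F_{E_a}^{\times}$, and a *block* is a coset of a scale. If $vk=v'k'\ne0$ with $k,k'\in K_a$, comparing a nonzero coefficient gives $v/v'\in\mathbb F_J$. It follows that:

- There are $(E_a-1)/(J-1)\ge E_a/J$ scales.
- Two distinct points lie in at most one block.
- A line meets a block in either $0$ or $J$ points.

A collection of blocks is *sparse* if no line meets two of its members.

**Cells and words.** A *cell* is the part of an $a$-fibre with a fixed value of $x_{>a}$. In a cell, $x_{<a}$ takes $s_a=\prod_{b<a}E_b^{\ell-1}$ values. Numbering them identifies the cell with $[s_a]\times V_a$. Recursively define

$$E_a=\text{the least power of }J\text{ that is at least }r^{4s_a|K_a|}.\tag{3}$$

Assign a word in $[r]^{s_a}$ to each scale, using all words as evenly as possible. There are more scales than words, so each word receives at least half its proportional share. A block $\beta$ whose scale has word $w$ *marks* the points $(j,u)$ of the cell with $u\in\beta$ and $w_j=a$.

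To form a member of $\mathcal A_a$, choose one $a$-fibre, choose a sparse collection in each of its cells, and take all marked points. Finally, let

$$H=\{a\mathbf 1_A:a\in[L],\ A\in\mathcal A_a\}.$$

A sparse collection covers at most $J$ of the $E_a$ points on each line. Every hypothesis is therefore nonzero on at most a $\gamma$ fraction of $X$.

**Lemma 5.2.** *We have $\Delta_\ell(H)\le2N_0J^{\ell-1}$.*

*Proof.* Consider a deleted witness on $W$, with $|W|\ge2$. We begin as in Anonymous (2026, Lemma C.1). Some trace has a nonzero value $a$. While one coordinate keeps that value, a neighbour in any other coordinate must exchange $0$ and $a$. Thus the witness contains every nonzero pattern in $\{0,a\}^W$.

It follows that $\mathcal A_a$ shatters $W$, and that the references avoid both $0$ and $a$ on $W$. Hence there is a set $T\ni a$ of $\ell$ nonzero labels such that $W$ lies in a member of $\mathcal A_b$ for each $b\in T$. Distinct $a$-fibres are disjoint, so $a\le r$.

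For $b\in[L+1]\setminus T$, the polynomial $x_b$ has $\ell$ prescribed evaluations and is constant on $W$. For $b\in T$, it has $\ell-1$ prescribed evaluations and lies on one line. Given $x_{>b}$, it then has at most $J$ possible values. This follows from sparsity if $b\le r$, and from $E_b=J$ otherwise.

Let $u=|\{b\in T:b>a\}|$. Grouping $W$ by $x_{>a}$ gives at most $N_0J^u$ parts. A part on which $x_a$ is constant has at most $J^{\ell-1-u}$ points.

Suppose instead that a part has two points with different $x_a$. A member of $\mathcal A_a$ containing both must use their fibre. By sparsity, it uses the unique block through their two $x_a$ values, and no other block meeting their line. Its trace on the whole part is thus determined. Since $W$ is shattered, the part has no third point. Altogether, $|W|\le N_0J^u\max\{2,J^{\ell-1-u}\}$. □

### 5.3 The observation experiment

Choose a uniformly random map $\chi:X\to[r]$. Inputs are uniform on $X$, and the bag at $x$ is

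$$B(x)=\{0,\chi(x)\}\cup\{r+1,\dots,L\}.$$

It has exactly $\ell$ labels.

**Lemma 5.3.** *Let $J$ exceed a sufficiently large constant. For each $\chi$ and $a\in[L]$, there is a random $A_a\in\mathcal A_a$ with $a\in B(x)$ for all $x\in A_a$, having the following property. For each $x$, with probability at least $1-1/(8r)$ over $\chi$,*

$$\Pr\{x\in A_a\mid\chi\}\ge2^{-L-3}\gamma\quad\text{for all }a\in B(x)\setminus\{0\}.\tag{4}$$

*Proof.* For $a>r$, choose a uniform $a$-fibre. Now fix $a\le r$, and omit its subscript from $E,s,K$. In a cell, call a block $\beta$ with word $w$ *matched* if $\chi(j,u)=w_j$ throughout $[s]\times\beta$. This has probability $\eta=r^{-s|K|}$. By (3), $\eta\ge E^{-1/4}$ and $J\le E^{1/4}$, so $\eta E/J\ge\sqrt E$.

Call the cell *regular* if every line meets at most $2\eta E/J$ matched blocks of each scale. A line meets $E/J$ disjoint blocks of a given scale. Chernoff's inequality and a union bound show that regularity fails with probability at most $2^LE^\ell e^{-\sqrt E/3}$.

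Let $\Sigma$ be the number of scales. In the cell of $x$, condition on $\chi$ on $[s]\times\{x_a\}$. At least $\Sigma/(2r^s)$ scales carry the observed word. Their blocks through $x_a$ are otherwise disjoint, so they are matched independently, each with probability $\eta r^s$. Except with probability $e^{-\sqrt E/16}$, at least $\eta\Sigma/4$ matched blocks pass through $x_a$. Each of them marks $x$ if $\chi(x)=a$.

Two blocks of one scale that meet a common line meet exactly the same lines in that direction. In a regular cell, a matched block therefore shares a line with at most $2^L(2\eta E/J-1)$ other matched blocks of its scale. Greedy colouring divides the matched blocks of each scale into $\lfloor2^{L+1}\eta E/J\rfloor$ sparse collections, some possibly empty.

To draw $A_a$, choose a uniform fibre. In each regular cell, choose a uniform scale and one of its collections uniformly. Choose nothing in the other cells. Every marked point has $\chi=a$. If $\chi(x)=a$ and both events above hold, then

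$$\Pr\{x\in A_a\mid\chi\}\ge\frac{\gamma E}{J}\cdot\frac\eta4\cdot\frac{J}{2^{L+1}\eta E}=2^{-L-3}\gamma.$$

For large $J$, the failure probabilities sum to at most $1/(8r)$ over $a\le r$. □

*Proof of Theorem 5.1.* Assume $\gamma\le1/8$. Draw $\chi$, a uniform $a\in[L]$, and the target $h=a\mathbf 1_{A_a}$. Each outcome fixes a target and a clean law. Given $\chi$, the training data are independent of the target.

Consider a learner using at most $N/2$ examples. If its output omits $0$ on at most $N/4$ inputs, choose an omitted label $o(x)\in\{0,\dots,L\}$ at every $x$. Otherwise its risk is at least $1/4-\gamma\ge\gamma$, and we set $o\equiv1$. Let $U$ be the fraction of inputs with $h(x)=o(x)\ne0$. In both cases,

$$U\le\gamma,\qquad U\le R_h(M).$$

At least $N/4$ inputs are unobserved and have $o(x)\ne0$. At each of them, $\chi(x)$ is still uniform given the data and the learner's randomness. Thus $o(x)\in B(x)$ with conditional probability at least $1/r$. Subtracting the probability that (4) fails gives

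$$\mathbb EU\ge\frac{2^{-L-3}\gamma}{L}\left(\frac1{4r}-\frac1{8r}\right)=:c_1\gamma.$$

Since $U\le\gamma$, we have $\Pr\{U>c_1\gamma/2\}\ge c_1/2$. Averaging fixes one target and one clean law with this property. Therefore

$$m_H(\epsilon,\delta)>N/2\qquad\text{if }\epsilon\le c_1\gamma/2\text{ and }\delta<c_1/2.\tag{5}$$

**Choice of parameters.** By (3), $\log E_1=O(J^\nu)$ and $\log E_a=O(E_{a-1}^{\ell L})$ for $2\le a\le r$. For a large constant $C\ge2L$, we thus have $\log(E_a^C)\le E_{a-1}^C$. So $E_r^C$ is at most an $r$-fold exponential of $O(J^\nu)$. If $J^\nu\le c_2\lambda$ with $c_2$ small, then

$$E_1\cdots E_L\le E_r^L\le\epsilon^{-1/2}.$$

Let $D$ exceed a sufficiently large constant. Take the largest power of two $J$ with $J^\nu\le c_2\lambda$ and $2J^{\ell-1}\le D$. For small $\epsilon$, it is large enough for Lemma 5.3. Put $N_0=\lfloor D/(2J^{\ell-1})\rfloor$, so that $\Delta_\ell(H)\le D$.

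Choose the power of two $E_{L+1}$ so that $2\epsilon/c_1\le\gamma<4\epsilon/c_1$. For small $\epsilon$, this gives $E_{L+1}\ge L$ and $\gamma\le1/8$. Now (5) applies with

$$N=N_0J^\ell\gamma^{-\ell}=\Omega(DJ\epsilon^{-\ell}),$$

which is the first term of the theorem. Fact 2.3 supplies the confidence term and the case of bounded $D$.

For a single class, place all these finite classes with $2N_0J^{\ell-1}\le D$ on disjoint domains, extend their hypotheses by zero, and take the union. A witness on at least two inputs lies in the support of one hypothesis, and all its references are nonzero there. It is therefore a witness within one of the finite classes, so the union has dimension at most $D$. □

## A PROOF OF THE POSTERIOR-TAIL BOUND

We assume that Proposition 3.2 fails and derive a contradiction. Implied constants do not depend on $K_0$. We choose $K_0$ large first, and then $\epsilon$ small.

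### A.1 Entropy inequalities

Write $\operatorname{Ent}$ for entropy and $\operatorname{Inf}$ for mutual information. Suppose $Z$ determines a set $V$, and the possible values of $A\cap V$ given $Z$ have VC dimension at most $d$. Sauer's lemma and Jensen's inequality give

$$\operatorname{Ent}(A\cap V\mid Z)\le d\log\big(e(1+\mathbb E|V|/d)\big).\tag{6}$$

If $R$ is independent of $(A,Z)$ and contains each position with probability at least $\rho$, Shearer's inequality (Chung et al., 1986) gives

$$\rho\operatorname{Ent}(A\mid Z)\le\operatorname{Ent}(A\cap R\mid Z,R).\tag{7}$$

If $S$ has independent membership bits, and $P$ is independent of $(S,Z)$ and contains each position with probability at most $\rho$, then

$$\operatorname{Inf}(Z;S\cap P\mid P)\le\rho\operatorname{Ent}(Z).\tag{8}$$

Indeed, for fixed $P$ the information is at most $\sum_{i\in P}\operatorname{Inf}(S_i;Z,S_{<i})$. Over all $i$, these terms sum to $\operatorname{Inf}(S;Z)$.

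### A.2 Label groups and short menus

Put $\mu_0=1$ and $\mu_1=\dots=\mu_L=\epsilon$. Assign the labels independently and uniformly to groups $Y_0,\dots,Y_L$. We claim that a distribution with tail mass $\tau>\epsilon$ gives every $Y_a$ mass $\Omega(\mu_a)$, with probability $\Omega(1)$.

If its $(L+1)$-st largest mass is at least $\tau/(8(L+1)^2)$, it suffices that the top $L+1$ labels enter different groups. Otherwise, Chebyshev's inequality gives every group mass at least $\tau/(2(L+1))$ with probability at least $1/2$. By symmetry, requiring $Y_0$ to be heaviest costs at most another factor $L+1$. This proves the claim.

We may thus fix a partition for which the average over $i$ of

$$\mathbb E\min_a\frac{\Pr\{h_i\in Y_a\mid B_{-i}\}}{\mu_a}\tag{9}$$

is $\Omega(1)$. The minimum lies in $[0,1]$ and is concave in the posterior, so forgetting observations cannot decrease (9). Keeping the positions with the largest values, we may assume

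$$k:=n\epsilon^\ell/D\in[K_0\lambda^2,\,2K_0\lambda^2].$$

Draw independent sets $S_1,S_2,S_3$, including positions independently at rates $\epsilon^{3/2},\epsilon,\epsilon^{1/2}$, respectively. Put $G_0=[n]$. For $j=1,2,3$, train the width-$\ell$ rule of Fact 2.1 on the exact labels in $S_j\cap G_{j-1}$. Let $G_j$ be its set of errors in $G_{j-1}\setminus S_j$.

By (2) and $n\ge D\epsilon^{-2}$, each of the three training sets and $G_3$ has expected size at most $\epsilon^{3/2}n$. Let $G$ be the union of these four sets. Let $Z_0$ record the four sets and the training labels. Outside $G$, the variable $Z_0$ determines a menu of at most $3\ell$ labels containing $h_i$. Define

$$A_a=\{i\notin G:h_i\in Y_a\}.$$

Let $\Pi$ consist of $S_1,S_2,S_3$ and the bags on them. Given $\Pi$, each training label has at most $\ell$ possibilities, so $\operatorname{Ent}(Z_0\mid\Pi)=O(\epsilon^{3/2}n\log(1/\epsilon))$.

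Condition also on $\Pi$ in (9), and replace $\{h_i\in Y_a\}$ by $\{i\in A_a\}$. This lowers the average by at most $\mathbb E|S_1\cup S_2\cup S_3|/n+\mathbb E|G|/(\epsilon n)=O(\sqrt\epsilon)$. By Markov's inequality, we can fix a value of $\Pi$ for which the average remains $\Omega(1)$ and

$$\operatorname{Ent}(Z_0)\le\epsilon^{5/4}n.\tag{10}$$

We use this conditional prior from now on. There are a constant $\zeta>0$ and a set $I$ of $\Omega(n)$ positions such that

$$\mathbb E\min_a\frac{\Pr\{i\in A_a\mid B_{-i}\}}{\mu_a}\ge\zeta\qquad(i\in I).\tag{11}$$

This remains true with any function of $B_{-i}$ in place of $B_{-i}$. In particular, $\Pr\{i\in A_a\}\ge\zeta\mu_a$.

For a set $T$ of groups, intersect independent copies of the $A_b$, $b\in T$. Restrict to $I$ and delete points at random to obtain a *reference set* $R_T$ with

$$\Pr\{i\in R_T\}=\prod_{b\in T}\zeta\mu_b\qquad(i\in I).$$

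Reference sets are always drawn independently of everything else.

**Lemma A.1.** *There is an integer $d=\Theta(D)$ with the following property. Fix $a$ and a value of $Z_0$. The values of $A_a$ compatible with it have VC dimension at most $d$ on any intersection of possible values of $A_b$ over $\ell$ distinct groups $b\ne a$.*

*Proof.* Let $W$ be shattered inside such an intersection. Then $W$ avoids $G$. There are $\ell$ hypotheses whose labels on $W$ lie in $\ell$ different groups other than $Y_a$. Number each menu's entries $1,\dots,3\ell$, with repetitions if needed.

For each pair $(\alpha,\beta)$, form a partial binary class on $W$. A hypothesis is defined at $i$ when entry $\alpha$ is in $Y_a$, entry $\beta$ is not, and its label is one of the two. At such a position, at most one of the $\ell$ hypotheses agrees with either entry. The other $\ell-1$ are valid references. A shattered set therefore splits into $\ell$ deleted witnesses, so this class has VC dimension at most $\ell D$.

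Reveal the target's menu entries on a random subset of $W$ of rate $\sigma=1/(10\log3\ell)$, and train the binary rule of Fact 2.1 for each pair. Predict $i\in A_a$ when some entry in $Y_a$ beats every entry outside $Y_a$. A wrong prediction requires a pairwise error at a defined position. By (2), at most $9\ell^3D/\sigma$ predictions are wrong in expectation.

Now choose a uniform pattern on $W$ and a target realizing it. The revealed entries and the error set determine the pattern. If $|W|\ge900\ell^3D/\sigma$, each has entropy at most $|W|/10$ given the random subset. This is impossible, since the pattern has entropy $|W|\log2$. □

### A.3 Descriptions

A *description* of $A_a$ on $I'\subseteq I$ is a finite random variable $Z$, jointly distributed with the state, that determines $Z_0$, a set $U\subseteq I'$ of *open positions*, and $(A_a\cap I')\setminus U$. Its *cost* is $\operatorname{Ent}(Z)$.

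**Lemma A.2.** *If such a description has $\mathbb E|U|\le x\mu_an$ with $x\ge2$, then*

$$\operatorname{Ent}(A_a\cap I')\le\operatorname{Ent}(Z)+O\!\left(\frac{\mu_an}{k}\log(xk)\right).$$

*Proof.* Let $T$ consist of $\ell$ other groups, including $0$ if $a\ne0$. Then $R_T$ has density $\rho=\Theta(\epsilon^\ell/\mu_a)$, and $\mathbb E|U\cap R_T|\le xkD$. Lemma A.1 and (6) bound $\operatorname{Ent}(A_a\cap I'\cap R_T\mid Z,R_T)$ by $O(D\log(xk))$. Apply (7). □

A group $a\ne0$ is *$w$-controlled* on $I$ if $A_a$ has a description there with cost at most $\epsilon n/w$ and $\Pr\{i\in U\}\le w^4\epsilon$ for all $i$. This property passes to subsets of $I$.

**Lemma A.3** (Two-group dichotomy). *Let distinct nonzero groups $a,b$ be $w$-controlled on $I$, with $w$ large. Put $\Lambda=\log w$ and suppose $k\le\Lambda\le x\le w$. There is a partition $I=I'\sqcup I''$ such that:*

1. *On $I'$, the set $A_b$ has a description of cost $O(\epsilon n/x)$ in which each position is open with probability at most $\Lambda^3\epsilon$.*
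2. *On $I''$, the set $A_a$ has a description of cost $O(\epsilon n/\Lambda)$ with $O(x\Lambda^2\epsilon n)$ open positions in expectation.*

*Proof.* Take two independent states, one with its description of $A_a$ and one with its description of $A_b$. Call the initial open sets $U_a,U_b$. We extend both descriptions, visiting $I$ in order.

**Messages.** At position $i$, let $v_a$ be the smaller of the conditional probabilities of $i\in A_a$ and $i\notin A_a$, given that copy's description so far. For any $u_a\le v_a$, we can announce the true membership bit at random so that each of its two values is announced with conditional probability $u_a$. Otherwise we stay silent. If $u_a=v_a$, even silence determines the bit. Define $v_b,u_b$ in the same way.

Put $\theta=1/(x\Lambda^4)$ and $e_i=\mathbb E\min\{v_b,\theta\}$. If $e_i\le\theta\Lambda^3\epsilon$, put $i$ in $I'$ and use $u_a=0$, $u_b=\min\{v_b,\theta\}$. Otherwise put $i$ in $I''$ and use

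$$u_a=\min\{v_a,\theta\},\qquad u_b=\frac{\theta\Lambda^3\epsilon}{e_i}\min\{v_b,\theta\}.$$

The partition is deterministic, so the two copies remain independent. Always $\mathbb Eu_b\le\theta\Lambda^3\epsilon$, with equality on $I''$.

**A potential.** Let $T$ consist of $\ell-1$ groups other than $a,b$, including $0$. Then $R=R_T$ has density $\rho=\Theta(\epsilon^{\ell-2})$. Let $\Phi$ count the sets of unvisited positions in $R\cap U_a\cap U_b$ that are shattered both by the currently possible values of $A_a$ and by those of $A_b$.

The count never increases and is always at least one. Each counted set lies in a possible value of $A_b$, so it has size at most $d$ by Lemma A.1. Since $\mathbb E|R\cap U_a\cap U_b|\le w^8kD$, initially $\mathbb E\log\Phi=O(D\Lambda)$.

Suppose $i\in R$ and $u=\min\{u_a,u_b\}>0$, so that $i\in U_a\cap U_b$. Split each of the two families by membership of $i$. Let $\Phi'$ be the number of counted sets avoiding $i$, and let $\Phi''$ count those among them that are shattered in all four branches. The latter remain shattered after adding $i$, so $\Phi\ge\Phi'+\Phi''$. Each of the others is lost with conditional probability at least $u$. As $u\le1/2$, the next count has conditional mean at most

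$$(1-u)\Phi'+u\Phi''\le(1-u)\Phi.$$

Summing the decreases of $\log\Phi$ gives $\rho\sum_i\mathbb E\min\{u_a,u_b\}=O(D\Lambda)$. Both rates are at most $\theta$, so their minimum is at least $u_au_b/\theta$. Independence now gives

$$\sum_{i\in I''}\mathbb Eu_a=O\!\left(\frac{D}{\epsilon^{\ell-1}\Lambda^2}\right)=O\!\left(\frac{\epsilon n}{\Lambda^2}\right),\qquad \sum_{i\in I}\mathbb Eu_b\le\frac{\epsilon n}{x\Lambda}.\tag{12}$$

**Open positions and costs.** Leave $i\in I'$ open for $b$ when $v_b>\theta$. This has probability at most $e_i/\theta\le\Lambda^3\epsilon$. Leave $i\in I''$ open for $a$ when $v_a>\theta$. By (12), the expected number of these is $O(x\Lambda^2\epsilon n)$.

For either copy, let $\bar u_i$ be its mean rate at $i$. Its message is silent outside the initial open set. Given the initial description, the message therefore has entropy at most $2\bar u_i\log(ew^4\epsilon/\bar u_i)$. By concavity, all messages together cost at most $2s\log(ew^4\epsilon n/s)$, where $s=\sum_i\bar u_i$. Substituting (12) and adding the initial cost $\epsilon n/w$ proves both cost bounds. □

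### A.4 One logarithm for each discarded group

By (10), all $L$ nonzero groups are $\epsilon^{-1/4}$-controlled, using $Z_0$ with every position open.

Suppose several groups are $w$-controlled on $I$, and apply Lemma A.3 to two of them with $x=\Lambda$. If $|I'|\ge|I|/2$, keep $I'$. Otherwise, Markov's inequality gives half of $I''$ on which each position is open with probability $O(\Lambda^3\epsilon)$, and we keep that half. In either case, one of the two groups becomes $(c\log w)$-controlled on a constant fraction of $I$, for a small constant $c$.

Repeat among the groups not yet improved, and discard the last of them. This round replaces $w$ by $c\log w$ and loses one group.

After $L-\ell$ rounds, rename the remaining nonzero groups $1,\dots,\ell$. They are $w$-controlled on a set $I$ with

$$|I|=\Omega(n),\qquad \log\Lambda=\Theta(\lambda),\qquad \Lambda=\log w.$$

The condition $k\le\Lambda$ holds throughout for small $\epsilon$, since $k\le2K_0\lambda^2$.

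### A.5 The group missing from each bag

Put $y_{-1}=1$ and $y_j=\Lambda^{2^j}$ for $j\ge0$. Let $j_*$ be least with $y_{j_*}^2>w$, so $j_*=O(\lambda)$. For distinct $a,b\in\{0,\dots,\ell\}$ and $0\le j\le j_*$, there is a partition $I=I'_{abj}\sqcup I''_{abj}$ with these properties:

- **(P1)** On $I'_{abj}$, if it is nonempty, $A_b$ has a description of cost $O(\mu_bn/y_j^2)$ in which each position is open with probability at most $\Lambda^3\mu_b$.
- **(P2)** $\operatorname{Ent}(A_a\cap I''_{abj})=O((\mu_an/k)\log y_j)$.

If $a=0$ or $j=j_*$, take $I''_{abj}=I$. Then (P2) follows from Lemma A.2, using $Z_0$ when $a=0$ and $w$-control otherwise. If $b=0$ and $j<j_*$, take $I'_{abj}=I$ and use $Z_0$. In all other cases, apply Lemma A.3 with $x=y_j^2$, followed by Lemma A.2.

Let $z_i\in\{0,\dots,\ell\}$ be the first group missed by $B_i$. Thus $i\notin A_{z_i}$. For $S\subseteq I\setminus\{i\}$, define

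$$\psi_i(S)=\min_{0\le a\le\ell}\Pr\{i\in A_a\mid z_S\}/\mu_a.$$

By (11), $\mathbb E\psi_i(S)\ge\zeta$.

Given $z_S$, assign $i$ a *type* $(a,b,j)$, breaking ties in a fixed way. Let $a$ be the most probable value of $z_i$. Let $b\ne a$ maximize $\Pr\{i\in A_a,z_i=b\mid z_S\}$, so that

$$\Pr\{i\in A_a,z_i=b\mid z_S\}\ge\frac{\Pr\{i\in A_a\mid z_S\}}{\ell}\ge\frac{\mu_a\psi_i(S)}{\ell}.\tag{13}$$

Put $q_i=\Pr\{z_i=b\mid z_S\}$. Let $j$ be the least index in $\{0,\dots,j_*-1\}$ with $q_i>1/y_j$, or $j_*$ if there is none. Define

$$g_i(S)=\psi_i(S)\,\mathbf 1\{i\in I'_{abj}\}.$$

**Lemma A.4.** *For large $K_0$, some $\Gamma\subseteq I$ satisfies $\sum_{i\in\Gamma}\mathbb Eg_i(\Gamma\setminus\{i\})=\Omega(n)$.*

*Proof.* Fix $z_S$ with $\psi_i(S)>0$. Conditioning further on $i\in A_a$ removes the value $a$ of $z_i$, which had probability at least $1/(\ell+1)$. It also gives $b$ probability at least $1/\ell$. The relative entropy of this change is therefore at least

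$$\max\left\{\frac1{\ell+1},\ \frac1\ell\log\frac1{q_i}-\log2\right\}=\Omega(\log(ey_{j-1})).$$

Given this $z_S$, the information between $z_i$ and $\mathbf 1\{i\in A_a\}$ is thus $\Omega(\mu_a\psi_i(S)\log(ey_{j-1}))$.

Order $I$, and let $S_i$ be the set of predecessors of $i$. For each type, the chain rule bounds the total information at positions in $I''_{abj}$ by the entropy in (P2). Summing over types gives

$$\sum_{i\in I}\mathbb E[\psi_i(S_i)-g_i(S_i)]=O\!\left(\frac nk\sum_{j=0}^{j_*}\frac{\log y_j}{\log(ey_{j-1})}\right)=O(\lambda n/k).$$

For large $K_0$, the last half of every ordering therefore has $\sum\mathbb Eg_i(S_i)=\Omega(n)$. Average over uniform orderings. For some $t\ge|I|/2$, the $t$-th term has mean $\Omega(1)$. Given the set $\Gamma$ of the first $t$ positions, the $t$-th is uniform in $\Gamma$. Some value of $\Gamma$ proves the lemma. □

### A.6 The contradiction

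Fix $\Gamma$ from Lemma A.4 and write $z=z_\Gamma$. Compute $g_i$, $q_i$ and the type of $i$ from $z_{\Gamma\setminus\{i\}}$. Choose a pair $(a,b)$ carrying a constant share of $\sum_i\mathbb Eg_i$, and set $g_i=0$ on types with any other pair. Define

$$\omega_i=\mathbf 1\{z_i=b\}\frac{\mu_ag_i}{\ell q_i},$$

with $\omega_i=0$ when $g_i=0$. By (13),

$$\omega_i\le\Pr\{i\in A_a\mid z\},\qquad \mathbb E[\omega_i\mid z_{\Gamma\setminus\{i\}}]=\mu_ag_i/\ell.\tag{14}$$

We can therefore delete points of $A_a\cap\Gamma$ at random so that, given $z$, each $i$ remains with probability $\omega_i$. Intersect the result with $R_T$, where $T=\{0,\dots,\ell\}\setminus\{a,b\}$. The density $\rho$ of $R_T$ satisfies $\rho\mu_a\mu_b=\Theta(\epsilon^\ell)$.

Split the intersection by the last entry of the type into sets $P_j$, $j<j_*$. Then $P_j\subseteq I'_{abj}$, every $i\in P_j$ has $z_i=b$, and

$$\Pr\{i\in P_j\mid z\}\le\rho\mu_ay_j.\tag{15}$$

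Let $S$ be an independent uniform subset of $\Gamma$. Draw a fresh state from the posterior given $z_S$. Let $A'$ be its set $A_b$, and put $X_j=A'\cap P_j$. The fresh state agrees with $z$ on $S$, so $X_j\cap S=\varnothing$. We estimate $\sum_j\mathbb E|X_j|$ in two ways.

**A lower estimate.** For $i\notin S$, the definition of $\psi_i$ gives $\Pr\{i\in A_b\mid z_S\}\ge\mu_b\mathbb E[g_i\mid z_S]$. Using (14), Jensen's inequality and Cauchy–Schwarz,

$$\begin{aligned}\sum_j\mathbb E|X_j|&=\frac{\rho\mu_a}{\ell}\sum_{i\in\Gamma}\mathbb E\big[\mathbf 1\{i\notin S\}\,g_i\Pr\{i\in A_b\mid z_S\}\big]\\&\ge\frac{\rho\mu_a\mu_b}{2\ell}\sum_{i\in\Gamma}(\mathbb Eg_i)^2=\Omega(kD).\end{aligned}\tag{16}$$

**An upper estimate.** Fix $j$ with $I'_{abj}$ nonempty. Let $Z$ be the fresh state's description from (P1), with open set $U$. Marginally, the fresh state has the prior law, so the bounds of (P1) hold for $Z$.

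Put $\Xi=(z,P_j)$, which is independent of $S$. Given $z$, the set $P_j$ is independent of $(S,Z)$. Thus (8), (15) and $k\le y_j$ give

$$\iota:=\operatorname{Inf}(Z;S\cap P_j\mid\Xi)\le\rho\mu_ay_j\operatorname{Ent}(Z)=O(kD/y_j)=O(D).$$

Let $V=U\cap P_j$. For $i\notin S$, the law of $Z$ given $(S,z)$ does not depend on $z_i$. Hence (14) and (P1) give $\mathbb E|V\setminus S|=O(\Lambda^3kD)$.

If $Z$ were independent of $S\cap P_j$ given $\Xi$, the variable $(3/2)^{|V\cap S|}(1/2)^{|V\setminus S|}$ would have mean one. The variational inequality for relative entropy therefore yields

$$\log(3/2)\,\mathbb E|V\cap S|\le(\log2)\,\mathbb E|V\setminus S|+\iota.$$

So $\mathbb E|V|=O(\Lambda^3kD)$.

The set $P_j$ lies in an intersection of possible values for the $\ell$ remaining groups other than $b$. Outside $V$, the pair $(Z,\Xi)$ determines $X_j$. Lemma A.1 and (6) now give

$$\operatorname{Ent}(X_j\mid Z,\Xi)=O(D\log\Lambda)=O(D\lambda).$$

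Finally, $X_j$ identifies $|X_j|$ of the fair bits of $S\cap P_j$ as zero. Consequently,

$$(\log2)\,\mathbb E|X_j|\le\operatorname{Inf}(X_j;S\cap P_j\mid\Xi)\le\iota+\operatorname{Ent}(X_j\mid Z,\Xi)=O(D\lambda).$$

There are $O(\lambda)$ values of $j$, so (16) gives $k=O(\lambda^2)$, with a constant independent of $K_0$. For large $K_0$, this contradicts $k\ge K_0\lambda^2$ and proves Proposition 3.2. □
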